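# A Sharp Threshold for Byzantine-Resilient Resource Allocation Over Networks With Local Topology Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many Byzantine agents a decentralized resource allocation algorithm can withstand if its error must vanish as the number $N$ of agents grows. We adopt the network condition under which the trimmed-mean algorithm BREDA was analyzed: each honest agent has more than $3b$ neighbors, at most $b\ge1$ of them Byzantine, and the honest subgraph is $(b+1)$-robust. Communication is synchronous and unsigned, and each agent knows the neighbor lists of the agents within $r$ hops. For fixed $b$ and $r$, in the worst case over such networks, the answer is exactly $\max\{b,\,r(b+1)\}$. For any number $B$ up to this value, an algorithm with $N^{O(B)}$ communication attains at most the optimal honest cost with $O(B/N)$ constraint violation, for convex costs on uniformly bounded sets. With one more Byzantine agent, the minimax error of the worst-served agent in a scalar quadratic problem jumps from $\Theta(B/N)$ to $1/2-o(1)$, and $1/2$ is achievable without communication. If the number to be tolerated tends to infinity, then for any class of convex costs and any algorithm, one rule that sends no messages asymptotically matches the algorithm's worst-case cost and resource use on every finite population of costs.

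**Index Terms**—Resource allocation, Byzantine-resilience, robust graphs, topology knowledge, lower bounds.

## I. INTRODUCTION

In decentralized resource allocation, agents with private costs divide a common supply by exchanging messages with their neighbors. The right share for one agent depends on the demand of all the others, most of whom it hears about only through relays. A few Byzantine relays may therefore do damage far out of proportion to their number. We ask when this can be prevented.

### A. Related Works

*Resilient Resource Allocation:* With a trusted coordinator, the error can be controlled by the fraction of compromised agents [4]. Wang, Liu and Ling [1] removed the coordinator. Their algorithm BREDA tracks the average demand with trimmed means and reaches a neighborhood of a regularized saddle point. Later algorithms filter the dual variables instead, both offline [2] and online [3]. None of these decentralized analyses gives a per-agent error that vanishes as a sparse network grows around a fixed number of attackers.

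*Lower Bounds:* Attackers who report false data force an error that depends on their fraction [5]. The closest lower bound to ours is that of He, Karimireddy and Jaggi [6], where one Byzantine node simulates a whole clique and causes a constant averaging error. Hidden subnetworks also appear in Byzantine counting [7]. The honest graph in [6] has a bridge, and its authors note that it violates the condition required by trimmed means. Breakdown points of robust gossip are studied in [8]. Our simulation argument builds on [6] and on the virtual networks of Fischer, Lynch and Merritt [9].

*Topology Knowledge:* Reliable communication against $B$ faults classically requires $(2B+1)$-connectivity [10]. Locally bounded faults led to local pair cuts [11] and to graph robustness [12]. Pagourtzis, Panagiotakos and Sakavalas [13], [14] characterize, by a cut condition, the instances on which reliable communication is possible with partial knowledge of the graph. We borrow their idea of pooling local knowledge to rule out corruption sets. Their condition does not say how many faults a robust graph withstands, nor how large the optimization error is when communication fails. Relay depth in approximate consensus is studied in [15], and [16] raises the trade-off between global knowledge and the number of tolerated faults as a question.

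### B. Our Contributions

Suppose that every honest agent has more than $3b$ neighbors, at most $b$ of them Byzantine, and that the honest subgraph is $h$-robust with $h\ge b+1$. Suppose also that agents know the graph within $r$ hops. Our results are worst-case over such networks and are governed by

$$T:=\max\{h,\ (r+1)h-b\}.$$

The setting of [1] is $h=b+1$ and $r=0$, where $T=b+1$.

**C1)** If there are at most $B<T$ Byzantine agents and $N>3B$, the honest agents can agree on a table containing all their cost functions. For convex costs on uniformly bounded sets, this gives at most the optimal cost with $O(B/N)$ violation. The algorithm uses $N^{O(B)}$ communication.

**C2)** The threshold is exact. On a quadratic problem with $b,h,r$ fixed, the minimax error is $\Theta(B/N)$ for $B<T$. Asymptotically, communication gives no gain in maximum error once $B\ge T$, and no gain in root-mean-square error once $B\ge2T$.

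**C3)** If $h$ is fixed, $r=o(N)$ and $B/T\to\infty$, then every algorithm is asymptotically dominated by a rule in which each agent looks only at its own local problem. This holds for any class of convex local problems, simultaneously for all finite populations and all separable convex criteria.

Allocations need not agree across agents, so deceiving one agent says little about average performance. The last claim of C2 and the claim of C3 require networks on which almost every honest agent is deceived.

### C. Paper Organization and Notations

Section II gives the model, Section III the algorithm, and Section IV the hard networks. Section V states the theorems and Section VI concludes. Proofs are in the appendices.

Vector inequalities are coordinate-wise, $\mathbf 1$ is the all-one vector, and $\mathcal G[S]$ is the subgraph induced by $S$. Distances are measured in the whole graph $\mathcal G$ unless stated otherwise. We write $q:=h(h+r+1)$.

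## II. PROBLEM FORMULATION

The agents $\mathcal J=\{1,\dots,N\}$ are the vertices of an undirected graph $\mathcal G$, and $\mathcal N_i$ is the neighbor set of $i$. An unknown set $\mathcal B$ is Byzantine, and $\mathcal H=\mathcal J\setminus\mathcal B$ is honest. Honest agent $i$ holds a *local problem* $\varphi_i=(f_i,C_i)$ from a publicly known class $\mathcal F$. As in [1], the goal is

$$\min_{\Theta}\ f(\Theta):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(\theta_i)\quad\text{s.t.}\quad\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\theta_i\le s,\quad\theta_i\in C_i.\tag{1}$$

We write $\Theta^*$ for an optimal solution, and assume feasibility wherever $\Theta^*$ appears.

*Assumption 1:* For each $\varphi=(f_\varphi,C_\varphi)\in\mathcal F$, the set $C_\varphi\subset\mathbb R^D$ is nonempty, compact and convex, and $f_\varphi$ is convex and continuous on it.

Call a nonempty vertex set of a graph *insular* if each member has fewer than $h$ neighbors outside the set. The graph is *$h$-robust* [12] if no two insular sets are disjoint.

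*Assumption 2:* For known integers $b\ge1$, $h\ge b+1$ and $B\ge0$, we have $|\mathcal B|\le B$ and $\mathcal G[\mathcal H]$ is $h$-robust. Each honest agent has more than $3b$ neighbors, at most $b$ of which are Byzantine.

*Remark 1:* For $h=b+1$, this is Assumption 3 of [1] together with a bound on $|\mathcal B|$. That assumption requires some agent to reach all of $\mathcal G[\mathcal H]$ after any $b$ incoming edges are deleted at each agent. If no agent does, there are two source components, and these are disjoint insular sets. Conversely, given two disjoint insular sets, we can delete all edges entering them, and then no agent reaches both.

*Algorithms:* Agent $i$ knows its identity, $\varphi_i$, the parameters $N,s,b,h,B,r$, and its *map*

$$\mathcal M_i:=\{(j,\mathcal N_j):\operatorname{dist}(i,j)\le r\}.$$

Maps are correct, including their entries for Byzantine agents. For $r=0$, an agent knows only its own neighbors.

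At each synchronous iteration $k$, each honest agent broadcasts a message to its neighbors and outputs some $\theta_i^k\in C_i$. A receiver knows which neighbor sent each message, but there are no signatures. Message length, memory, computation and private randomness are unrestricted.

Byzantine agents collude and know all inputs and past messages. They may send different messages to different neighbors. An *instance* consists of a graph, a Byzantine set, the honest local problems and an attack. It is *admissible* if Assumptions 1 and 2 hold, and an algorithm must produce outputs on all admissible instances.

*Example 1 (Charging with quadratic costs):* Let $D=1$, $s=1$, $C_i=[0,2]$ and

$$f_i(\theta)=\tfrac12(\theta-1-a_i)^2,\qquad a_i\in[0,1].$$

Vehicle $i$ would like $a_i$ more power than the equal share. Let $\bar a$ be the average of $a_i$ over $\mathcal H$. The optimal price is $\bar a$, and $\theta_i^*=1+a_i-\bar a$. Define the minimax errors

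$$e_\infty:=\inf\sup\ \limsup_{k\to\infty}\ \mathbb E\max_{i\in\mathcal H}|\theta_i^k-\theta_i^*|,$$

$$e_2:=\inf\sup\ \limsup_{k\to\infty}\Big(\mathbb E\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(\theta_i^k-\theta_i^*)^2\Big)^{1/2}.$$

The infimum is over algorithms and the supremum is over admissible instances of this example.

## III. RESOURCE ALLOCATION BELOW THE THRESHOLD

*Algorithm Development:* We first build a routine that delivers a value $w_j$ from every honest agent $j$ to every other. A *hypothesis* is a set $F\subset\mathcal J$ with $|F|\le B$. Under hypothesis $F$, the agents outside $F$ ignore the agents in $F$ and flood two kinds of claims:

- a *value claim* $(j,w)$, with $j\notin F$, says that $w_j=w$;
- an *edge claim* $(u,j)$, with $u\notin F$ and $j\in F$, says that $u$ and $j$ are adjacent.

Edge claims can refute a hypothesis, because no honest agent has more than $b$ Byzantine neighbors.

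> **Algorithm 1: Delivery routine at agent $i$.**
>
> For all hypotheses $F\not\ni i$ in parallel:
>
> 1. Start with $(i,w_i)$ and all edge claims that appear in $\mathcal M_i$.
> 2. For $N$ iterations, broadcast the stored claims with label $F$. Store the well-formed claims with label $F$ received from neighbors outside $F$. For each $j$, store only the first two distinct values.
> 3. *Accept* $F$ if every $j\notin F$ has exactly one value and no $u$ has more than $b$ edge claims $(u,\cdot)$.
>
> For each $j$, return its value under the first accepted hypothesis not containing $j$. If there is none, return a default value.

When $B<T$, this routine simulates one round of a complete network. We can then use the following classical result.

*Fact 1 (Pease, Shostak and Lamport [17]):* On a complete synchronous network of $N>3B$ agents, at most $B$ of them Byzantine, there is a deterministic protocol with $B+1$ rounds after which all honest agents hold the same vector of $N$ entries. For each honest $j$, the $j$-th entry is the input of $j$.

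Suppose that $\|\theta-s\|_\infty\le R$ for all $\theta\in C_\varphi$ and $\varphi\in\mathcal F$. We call the resulting method hypothesis-elimination resource allocation (HERA).

> **Algorithm 2: HERA at agent $i$.**
>
> 1. Run the protocol of Fact 1 with input $\varphi_i$. Simulate each round by Algorithm 1, with $w_i$ the list of messages that $i$ sends in that round.
> 2. Replace entries outside $\mathcal F$ by a fixed member of $\mathcal F$, obtaining a table $(\hat f_j,\hat C_j)_{j\in\mathcal J}$.
> 3. Solve (2) with a common tie-breaking rule, and output the $i$-th component from then on.

The problem in the last step is

$$\min\ \sum_{j\in\mathcal J}\hat f_j(\theta_j)\quad\text{s.t.}\quad\sum_{j\in\mathcal J}(\theta_j-s)\le BR\,\mathbf 1,\quad\theta_j\in\hat C_j.\tag{2}$$

Before that step, or if (2) is infeasible, an agent outputs any point of $C_i$.

*Remark 2:* For $B\ge1$, HERA transmits $N^{O(B)}$ identities and descriptions of local problems. It also discloses the costs. Its purpose is to locate the threshold, and it is not a practical replacement for BREDA.

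## IV. HARD NETWORKS AT AND ABOVE THE THRESHOLD

*Network Construction:* Fix $m$ *slots* and a default local problem $\varphi_0\in\mathcal F$. Slot $p$ has a size $n_p\ge3h+1$ and $K_p\ge1$ candidate local problems $\varphi_{p,1},\dots,\varphi_{p,K_p}$. Assume that $K:=\sum_pK_p\ge2$. The agents have fixed identities and form the following parts.

- **Hub.** The hub is a clique of $Kh^2$ agents, split into $Kh$ groups of size $h$.
- **Bodies.** Body $p$ consists of $n_p$ agents in a line. Two of them are adjacent when their positions differ by at most $3h$. The first $3h$ agents form its *head*.
- **Tunnels.** Each pair $(p,c)$ with $1\le c\le K_p$ has a tunnel with layers $L_1,\dots,L_{r+1}$ of $h$ agents each. Every agent of $L_1$ is joined to all members of its own hub group. The last layer is split into $Z$ and $U$, where $U=\emptyset$ if $r=0$ and $|U|=b$ otherwise.
- **Gates.** The agents of a tunnel outside $U$ form its *gate*, which has exactly $T$ members. Two members of a gate are adjacent when their layers are equal or consecutive.
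- **Edges at $U$.** Each agent of $U$ is joined to the whole head of body $p$ and to $b$ agents of $L_r$. These $b^2$ edges to $L_r$ are assigned cyclically, so each agent of $L_r$ receives at least $\lfloor b^2/h\rfloor$ of them.
- **Switches.** The *switch* of a tunnel is the set of all edges from $Z$ to $U$ and from $Z$ to the head of body $p$. These edges may be present or absent.

Thus $N=Kq+\sum_pn_p$.

Each vector $t=(t_1,\dots,t_m)$ with $1\le t_p\le K_p$ defines a configuration $I_t$. Tunnel $(p,t_p)$ is *genuine*: its switch is present and its gate is honest. Every other tunnel is *fake*: its switch is absent and its gate is Byzantine. All other agents are honest. The agents of body $p$ hold $\varphi_{p,t_p}$, and the remaining honest agents hold $\varphi_0$.

With the switch absent, each agent of $U$ has only $b$ neighbors in the gate, so the gate is allowed to be Byzantine. With the switch present, it has $h$ such neighbors, which is what robustness needs. The switch lies just outside the maps of the hub.

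*Lemma 1:* The construction has the following properties.

(a) Each $I_t$ has $(K-m)T$ Byzantine agents and satisfies Assumption 2 whenever $B\ge(K-m)T$. The graphs are $h$-robust, mutually isomorphic, and have maximum degree $O(Kh^2)$.

(b) For every algorithm, there are attacks on the configurations $I_t$ and points $y^k_{p,c}\in C_{\varphi_{p,c}}$ such that, for all $t$, $p$ and $k$,

$$\mathbb E\Big[\frac1{n_p}\sum_{i\in\text{body }p}\theta_i^k\Big]=y^k_{p,t_p}\quad\text{in }I_t.\tag{3}$$

In these attacks, each Byzantine agent sends the same message to all its neighbors.

By (3), the expected allocation of a body does not respond to the demand of any other body. Appendix B proves the lemma.

## V. ERROR ANALYSIS

We begin with the guarantee below the threshold, proved in Appendix A.

**Theorem 1:** Let Assumptions 1 and 2 hold with $B<T$ and $N>3B$. After $(B+1)N$ iterations of HERA, all honest agents hold the same table, and its honest entries are correct. If (1) is feasible and $\|\theta-s\|_\infty\le R$ on all sets $C_\varphi$, then the output satisfies

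$$f(\Theta)\le f(\Theta^*),\qquad\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\theta_i-s\le\frac{2BR}{|\mathcal H|}\,\mathbf 1.$$

The next theorem shows that the condition $B<T$ cannot be relaxed. Appendix C contains its proof.

**Theorem 2:** Consider Example 1 with $N\ge10q$, and put $\varepsilon:=3q/N$.

(a) If $B<T$, then $e_\infty$ and $e_2$ both lie in $\big[\frac{B}{3N},\frac{2B}{N}\big]$.

(b) If $B\ge T$, then $\frac12-\varepsilon\le e_\infty\le\frac12$ and $\frac1{\sqrt{27}}-\varepsilon\le e_2\le\frac14$.

(c) If $B\ge2T$, then $\frac14-\varepsilon\le e_2\le\frac14$.

The upper bounds in (b) and (c) are achieved without communication. The lower bounds in (b) and (c) hold on graphs of maximum degree $O(h^2)$.

*Remark 3:* In Example 1, expanding the squares gives

$$f(\Theta)-f(\Theta^*)+\bar a\Big(\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\theta_i-1\Big)=\frac1{2|\mathcal H|}\sum_{i\in\mathcal H}(\theta_i-\theta_i^*)^2.$$

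Since $\bar a\in[0,1]$, for $B\ge T$ the worst-case expected sum of the cost gap and the positive part of the violation is at least $1/54-O(q/N)$. Hence $T$ is also the threshold for cost and violation to vanish together.

*Remark 4:* In the setting of [1], $b+1$ Byzantine agents force a constant error in (1), however large the network is. No choice of step size, regularization or aggregation rule avoids this. Giving the agents the graph up to relabeling does not help either, by Lemma 1(a). Nor does requiring the whole graph to be $(2b+1)$-robust as in [12]: that case is covered by $h=2b+1$, and it changes only the value of $T$.

We now turn to general costs. Fix $b$, $h$ and $\mathcal F$. For each $N$, take an algorithm with radius $r_N$ and budget $B_N$.

A *finite population* is a finitely supported distribution $\pi$ on $\mathcal F$ with rational weights. A sequence of admissible instances with $N\to\infty$ *realizes* $\pi$ if:

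- its degrees are bounded and $|\mathcal B|=O(r_N+1)$;
- only finitely many local problems occur in it;
- the empirical distribution of the honest local problems tends to $\pi$.

A *criterion* is a family $\ell=(\ell_\varphi)_{\varphi\in\mathcal F}$ of continuous convex functions $\ell_\varphi:C_\varphi\to\mathbb R$. Examples are the cost $f_\varphi$, a coordinate of $\theta-s$, and the squared distance to a target that depends on $\varphi$. The worst-case score of the algorithms is

$$W(\pi,\ell):=\sup\ \limsup_{N\to\infty}\ \limsup_{k\to\infty}\ \mathbb E\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\ell_{\varphi_i}(\theta_i^k),$$

where the supremum is over the sequences that realize $\pi$.

**Theorem 3:** Let $\mathcal F$ satisfy Assumption 1, and let $r_N=o(N)$ and $B_N/(r_N+1)\to\infty$. For every sequence of algorithms, there is a rule $g$ with $g(\varphi)\in C_\varphi$ such that

$$\sum_\varphi\pi(\varphi)\,\ell_\varphi(g(\varphi))\le W(\pi,\ell)\tag{4}$$

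for every finite population $\pi$ and every criterion $\ell$.

The proof is in Appendix D. The left side of (4) is the limiting score of the allocation $\theta_i=g(\varphi_i)$, which uses no messages. The rule $g$ depends on neither $\pi$ nor $\ell$, so it inherits all worst-case guarantees of this form at once. Assumption 3 of [1] puts no cap on $|\mathcal B|$, so the theorem applies to every algorithm in our model that relies on that assumption alone.

## VI. CONCLUSION AND FUTURE WORKS

For fixed $b,h,r$, vanishing error on all $h$-robust honest networks is possible against $T-1$ Byzantine agents and impossible against $T$. Each hop of topology knowledge after the first tolerates exactly $h$ more attackers. Far above the threshold, communication has no worst-case value. Better guarantees there require more than robustness, such as expansion or signatures, and our bounds do not rule out good performance on particular networks.

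Two questions remain open. For $T\le B<2T$, we have only placed $e_2$ asymptotically between $1/\sqrt{27}$ and $1/4$. We also do not know whether the threshold can be reached with communication polynomial in both $N$ and $B$.

## APPENDIX A
## PROOF OF THEOREM 1

Call an edge *visible* from a set $A$ if one of its endpoints is within distance $r$ of $A$. Such an edge appears in the map of some member of $A$.

**Step 1: Small separators are refuted.**

*Lemma 2:* Let Assumption 2 hold and $|F|<T$. Let $A$ be a connected component of $\mathcal G[\mathcal H\setminus F]$ with $A\ne\mathcal H\setminus F$. Then some $u\notin F$ has more than $b$ edges to $F$ that are visible from $A$.

*Proof:* Suppose not. Every edge at a member of $A$ is visible, so each member has at most $b<h$ neighbors in $F$. Its other honest neighbors lie in $A$. Therefore $A$ is insular in $\mathcal G[\mathcal H]$.

Grow a set $S$, starting from $S=A$. As long as $S\ne\mathcal H$, the set $\mathcal H\setminus S$ is nonempty and disjoint from $A$, so it is not insular. Some member of it has at least $h$ neighbors in $S$, and we add that member to $S$.

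Let $u$ be the first added agent outside $F$. It exists because $A\ne\mathcal H\setminus F$. Let $Q\subset F$ be the set of agents added before $u$. Since $A$ is a component, $u$ has no neighbor in $A$, and hence it has at least $h$ neighbors in $Q$. If $r=0$, this already gives $|F|\ge h=T$, a contradiction.

Let $r\ge1$. By supposition, at most $b$ neighbors of $u$ in $Q$ are within distance $r$ of $A$. So at least $h-b\ge1$ members of $Q$ are at distance greater than $r$ from $A$.

For each $l\in\{1,\dots,r\}$, consider the first added member of $Q$ whose distance from $A$ exceeds $l$. It has at least $h$ neighbors among $A$ and the earlier members of $Q$. These neighbors are at distance at most $l$, because it is the first. They are at distance at least $l$, because they are adjacent to it. Thus $Q$ has at least $h$ members at distance exactly $l$. Summing over distances gives

$$|F|\ge|Q|\ge rh+(h-b)=T,$$

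a contradiction. ∎

**Step 2: Algorithm 1 delivers all honest values.**

Under the hypothesis $F=\mathcal B$, honest agents store only true claims. The graph $\mathcal G[\mathcal H]$ is connected, since two components would be disjoint insular sets. Every honest agent therefore obtains exactly one value for each honest $j$, and at most $b$ edge claims for each $u$. So all honest agents accept $\mathcal B$, which contains no honest agent.

Now suppose that honest agent $i$ accepts a hypothesis $F$, and let $A$ be its component in $\mathcal G[\mathcal H\setminus F]$. Every edge claim visible from $A$ reaches $i$ within $N$ iterations. Since $i$ accepts, Lemma 2 gives $A=\mathcal H\setminus F$.

Take $j\in A$. By induction along a path in $A$ from $j$ to $i$, each agent on the path stores either $(j,w_j)$ or two distinct values for $j$. At $i$, acceptance excludes two values. Hence every accepted hypothesis not containing $j$ gives the value $w_j$, and $i$ returns $w_j$ for every honest $j$.

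**Step 3: The allocation.**

By Step 2, each call of Algorithm 1 is a round of a complete network with Byzantine set $\mathcal B$. Fact 1 gives the common table.

Let $z_j\in\hat C_j$ be arbitrary points for $j\in\mathcal B$. The pair $(\Theta^*,z)$ is feasible for (2), because its honest part contributes at most $0$ to the coupling constraint and its Byzantine part at most $BR\,\mathbf 1$. So (2) has a solution $\hat\theta$.

Choose $z_j=\hat\theta_j$ and compare the objective values of $\hat\theta$ and $(\Theta^*,z)$. The Byzantine terms cancel, which gives the cost bound. Finally,

$$\sum_{i\in\mathcal H}(\hat\theta_i-s)\le BR\,\mathbf 1-\sum_{j\in\mathcal B}(\hat\theta_j-s)\le2BR\,\mathbf 1.\qquad∎$$

## APPENDIX B
## PROOF OF LEMMA 1

We use a version of the growth construction of robust graphs in [12].

*Lemma 3:* Suppose that the vertices of a graph are ordered so that an initial segment of at least $2h-1$ vertices is a clique, and every later vertex has at least $h$ earlier neighbors. Then the graph is $h$-robust.

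*Proof:* The first member of an insular set must lie in the clique. The set therefore misses at most $h-1$ vertices of the clique, and any two such sets intersect. ∎

**Step 1: Admissibility.**

There are $K-m$ fake gates, each of size $T$. A hub agent has at most one Byzantine neighbor. An agent in the set $U$ of a fake tunnel has exactly $b$. All other honest agents have none.

Hub agents and body agents have degree at least $3h$. So do the agents of $U$ and the honest agents of $Z$, which are joined to a head.

An honest agent in $L_l$ with $l\le r$ has $h$ neighbors in the preceding layer or the hub, and $h-1$ in its own layer. It has $h$ neighbors in the next layer if $l<r$. If $l=r$, it has at least

$$(h-b)+\lfloor b^2/h\rfloor\ge(h-b)+(2b-h)=b$$

neighbors there, where we used $b^2/h\ge2b-h$. Its degree is thus at least $2h-1+b>3b$.

Order the honest agents as follows:

1. the hub;
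2. the genuine gates, layer by layer;
3. the sets $U$ of the genuine tunnels;
4. the bodies, each in its own order;
5. the sets $U$ of the fake tunnels.

Every agent after the hub has at least $h$ earlier neighbors. In particular, an agent of a genuine $U$ has $b$ in $L_r$ and $h-b$ in $Z$, and a head agent is adjacent to the whole last layer of its genuine tunnel. Lemma 3 shows that $\mathcal G[\mathcal H]$ is $h$-robust. Inserting the fake gates into item 2 proves the same for $\mathcal G$.

The degree bound follows from the construction. Exchanging two tunnels of one slot, together with their hub groups, gives the isomorphisms. This proves (a).

**Step 2: The maps.**

Let *region* $p$ consist of body $p$ and all tunnels of slot $p$. Assign level $0$ to the hub, level $l$ to each layer $L_l$, and level $r+2$ to the bodies. Every edge changes the level by at most one, and every path into region $p$ from outside passes through the hub.

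The endpoints of the switches of slot $p$ have level at least $r+1$. In every configuration, they are therefore at distance greater than $r$ from all agents outside region $p$. Only the neighbor lists of these endpoints depend on $t_p$.

Consequently, the input of a hub agent does not depend on $t$. The input of an honest agent in region $p$ depends only on $t_p$.

**Step 3: A virtual execution.**

Create one copy of every hub agent, with its input. For each pair $(p,c)$, create a *branch* $X_{p,c}$. It contains a copy of each agent of region $p$ that is honest when $t_p=c$, with the input that agent has in this case. So $X_{p,c}$ consists of copies of gate $(p,c)$, of body $p$, and of all sets $U$ of slot $p$. Each hub agent and each gate agent has exactly one copy overall.

A copy listens to the neighbors named in its input. If such a neighbor is a hub agent or a gate agent, the copy hears that neighbor's unique copy. Otherwise, it hears that neighbor's copy in its own branch. This is well defined, since hub agents are adjacent only to hub agents and gate agents. Listening need not be mutual.

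Run the algorithm on all copies with independent random tapes. Let $y^k_{p,c}$ be the expected average output of the body in $X_{p,c}$ at iteration $k$. It lies in $C_{\varphi_{p,c}}$ by convexity.

**Step 4: The attacks.**

Fix $t$, and identify the honest agents of $I_t$ with the copies in the hub and in $X_{1,t_1},\dots,X_{m,t_m}$. The Byzantine agents simulate all other branches, using fresh random tapes. The only outside messages that these branches need are past broadcasts of honest agents.

Each Byzantine agent is a gate agent, and it broadcasts whatever its unique copy broadcasts. By induction on $k$, every honest agent has the same input and receives the same messages as its copy. Its outputs are therefore those of its copy, which proves (3). ∎

## APPENDIX C
## PROOF OF THEOREM 2

Note that $q\ge3h$ and $T\le(r+1)h\le q$.

**Step 1: Upper bounds.**

If $B<T$, then $N>3B$ and we can run HERA with $R=1$. Let $\hat a$ be the average of the parameters in the common table, so that $|\hat a-\bar a|\le B/N$. The optimality conditions of (2) give $\hat\theta_i=1+a_i-\hat\lambda$ for honest $i$, where $\hat\lambda=\max\{0,\hat a-B/N\}$. Hence $|\hat\theta_i-\theta_i^*|=|\hat\lambda-\bar a|\le2B/N$.

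Without communication, the rule $\theta_i=\frac12+a_i$ has error $|\bar a-\frac12|\le\frac12$.

For $e_2$, estimate $\bar a$ by $\frac14+\frac{a_i}2$, which is the Hodges–Lehmann estimator from one observation [18]. That is, set $\theta_i=\frac34+\frac{a_i}2$. The honest values $a_i$ have variance at most $\bar a(1-\bar a)$, so the mean square error is at most

$$\Big(\frac14-\frac{\bar a}2\Big)^2+\frac{\bar a(1-\bar a)}4=\frac1{16}.$$

**Step 2: The lower bound in (a).**

This is the usual false-data argument, as in [5]. Take a central clique of $N-2B\ge9h^2$ agents with $a_i=\frac12$, and choose $3h$ disjoint groups of size $3h$ in it. Add two cliques $F_0$ and $F_1$ of size $B$, with $a_i=0$ and $a_i=1$ respectively. In each of these two cliques, join the $l$-th agent to the $l$-th group, for $l\le\min\{B,3h\}$.

By Lemma 3, both choices $\mathcal B=F_0$ and $\mathcal B=F_1$ are admissible. Let the Byzantine agents follow the algorithm with the stated parameters. The two executions are then identical, while

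$$\bar a=\frac12\pm\frac B{2(N-B)}.$$

Averaged over the two instances, each central agent has root-mean-square error and expected absolute error at least $B/(2N)$. The central agents form at least $8/9$ of $\mathcal H$, so both minimax errors are at least $B/(3N)$.

Here and below, the bounds hold at every $k$ for the average over a fixed finite family of instances. Some member of the family therefore satisfies the bound for infinitely many $k$.

**Step 3: A consequence of Lemma 1.**

Use two slots, and let $\varphi_0$ have $a=\frac12$. Suppose that slot $p'$ has the two candidates $a=0$ and $a=1$, and let $p$ be the other slot.

Changing $t_{p'}$ moves $\bar a$ by $n_{p'}/|\mathcal H|\ge n_{p'}/N$. It moves the common optimal allocation of body $p$ by the same amount, but leaves $y^k_{p,t_p}$ unchanged. Average over the two values of $t_{p'}$ and apply Jensen's inequality. The expected maximum error on body $p$ is at least $n_{p'}/(2N)$, and body $p$ contributes at least

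$$\frac{n_p}N\Big(\frac{n_{p'}}{2N}\Big)^2\tag{5}$$

to the mean square error over $\mathcal H$.

**Step 4: The lower bounds in (b) and (c).**

For (b), give slot 1 the single candidate $a=\frac12$, and give slot 2 the candidates $0$ and $1$. Then $K=3$, $|\mathcal B|=T$ and $n_1+n_2=N-3q$.

Taking $n_1=3h+1\le2q$ gives

$$e_\infty\ge\frac{N-5q}{2N}\ge\frac12-\varepsilon.$$

Taking instead $n_1=n:=\lfloor(N-3q)/3\rfloor$ gives $n_2\ge2n$, so (5) is at least $(n/N)^3$. Since $(1-x)^{3/2}\ge1-\frac32x$ on $[0,1]$,

$$e_2\ge\frac1{\sqrt{27}}\Big(1-\frac{3q+2}N\Big)^{3/2}\ge\frac1{\sqrt{27}}-\varepsilon.$$

For (c), give both slots the candidates $0$ and $1$. Then $K=4$ and $|\mathcal B|=2T$. Choose $n_1,n_2\ge n':=\lfloor(N-4q)/2\rfloor$, and average over the four configurations. Both bodies contribute (5), so the mean square error is at least $\frac12(n'/N)^3$. Therefore

$$e_2\ge\frac14\Big(1-\frac{4q+1}N\Big)^{3/2}\ge\frac14-\varepsilon.$$

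In each case, $N\ge10q$ ensures that both bodies have at least $3h+1$ agents. ∎

## APPENDIX D
## PROOF OF THEOREM 3

**Step 1: Reduction to finitely many requirements.**

The product $\prod_{\varphi\in\mathcal F}C_\varphi$ is compact by Tychonoff's theorem. For fixed $(\pi,\ell)$, the rules satisfying (4) form a closed subset, because the left side depends continuously on finitely many coordinates. It therefore suffices to satisfy (4) for any finite collection of pairs $(\pi,\ell)$.

Fix such a collection. Let $\Phi$ be the union of the supports of its populations, and let $m\ge2$ be a common denominator of their weights.

**Step 2: Construction of the rule.**

Apply Lemma 1 with $m$ slots, each having the candidate list $\Phi$, and with body sizes that differ by at most one. We index candidates by the elements of $\Phi$. The number of Byzantine agents is

$$m(|\Phi|-1)T=O(r_N+1),$$

which is at most $B_N$ for large $N$. The degrees are bounded. Only $m|\Phi|q=o(N)$ agents lie outside the bodies, so $n_p/|\mathcal H|\to1/m$.

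Lemma 1 supplies points $y^{N,k}_{p,\varphi}\in C_\varphi$. For each $N$, choose a subsequence of $k$ along which all $m|\Phi|$ of these points converge. Then choose a subsequence of $N$ along which all their limits converge, and call the final limits $y_{p,\varphi}$. Define

$$g(\varphi):=\frac1m\sum_{p=1}^my_{p,\varphi}\in C_\varphi,\qquad\varphi\in\Phi,$$

and define $g$ arbitrarily outside $\Phi$.

**Step 3: Comparison of scores.**

Take a pair $(\pi,\ell)$ in the collection. Let $t\in\Phi^m$ contain each $\varphi$ exactly $m\pi(\varphi)$ times. The instances $I_t$, with the attacks of Lemma 1, realize $\pi$. By (3) and Jensen's inequality,

$$\mathbb E\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\ell_{\varphi_i}(\theta_i^k)\ge\sum_{p=1}^m\frac{n_p}{|\mathcal H|}\,\ell_{t_p}\big(y^{N,k}_{p,t_p}\big)-\frac{m|\Phi|q}{|\mathcal H|}\max_{C_{\varphi_0}}|\ell_{\varphi_0}|.$$

Passing to the chosen subsequences gives

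$$W(\pi,\ell)\ge\frac1m\sum_{p=1}^m\ell_{t_p}(y_{p,t_p}).$$

Average this inequality uniformly over all such $t$. Each $t_p$ then has distribution $\pi$, and convexity yields

$$W(\pi,\ell)\ge\sum_\varphi\pi(\varphi)\,\frac1m\sum_{p=1}^m\ell_\varphi(y_{p,\varphi})\ge\sum_\varphi\pi(\varphi)\,\ell_\varphi(g(\varphi)).\qquad∎$$
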